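\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Claim}[Th]{Claim}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\rd}[1]{\langle #1\rangle}
\newcommand{\prob}[4]{\begin{center}\fbox{\begin{minipage}{0.93\linewidth}
\textsc{#1}\\[0.2ex]\textbf{Input:} #2\\[0.2ex]\textbf{#3:} #4
\end{minipage}}\end{center}}

\title{Manipulating stable outcomes: faster preference modification\\
and inapproximability of vertex deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit two ways of enforcing stability in a matching market with capacities, both studied by B\'erczi, Cs\'aji and Kir\'aly.

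The first is to change numerical preferences as little as possible, in the $\ell_1$-norm, so that a prescribed matching becomes weakly stable. This problem was known to be solvable by submodular minimization in bipartite graphs, and to be $2$-approximable in general graphs. For $n$ agents, $m$ acceptable pairs and polynomially bounded integer preference values, we solve the bipartite case exactly in deterministic $m^{1+o(1)}$ time. For such values we also give a randomized polynomial-time $(2-\Omega(1/\sqrt{\log n}))$-approximation in general graphs. Both algorithms extend to integer-valued modifications under separable monotone costs that are piecewise polynomial of bounded degree; convexity is not needed. They also apply to minimizing the number of swaps in strict preference lists, which we show to be a special case of the $\ell_1$ problem.

The second is to delete as few agents as possible so that a stable matching exists. For strict preferences, this was known to be easy for unit capacities and NP-hard for capacities at most three. We show that it is NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$, even if every capacity is two.
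\end{abstract}

\section{Introduction}
\label{sec:intro}

Since the work of Gale and Shapley~\cite{GS}, stability has been the basic requirement on the outcome of a matching market. The organizer of a market may nevertheless favor an outcome that is unstable, or may face a market with no stable outcome at all. In the first situation the organizer can pay agents to revise their preferences, and in the second some agents can be left out. We study the complexity of finding the cheapest intervention of each kind.

\paragraph{Previous work.}

Boehmer et al.~\cite{BBHN} asked how many swaps of consecutive list entries are needed to make a given matching stable, and solved the one-to-one bipartite case by a minimum cut computation. Eiben et al.~\cite{Eiben} solved the many-to-many bipartite case by submodular minimization. B\'erczi, Cs\'aji and Kir\'aly~\cite{BCK} introduced the cardinal problem $\ell_1$-\textsc{min-pm}, in which preferences are numbers and a modification costs its $\ell_1$-norm. Using Hochbaum's results on submodular vertex cover~\cite{Hoch18}, they obtained a polynomial-time algorithm for bipartite graphs and a $2$-approximation for general graphs. They also showed that no constant ratio below $2$ is possible under the Unique Games Conjecture.

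For the roommates problem with unit capacities, Tan~\cite{Tan} showed how to find a smallest set of agents whose removal leaves a solvable instance. B\'erczi et al.~\cite{BCK} proved that this becomes NP-hard when capacities up to three are allowed, or when only designated agents may be removed. Their reduction does not cover capacity two and gives no constant-factor inapproximability. If one reduces capacities instead of deleting agents, then the optimum can be found in polynomial time; see~\cite{BCK} and Glitzner~\cite{Glitzner}. We know of no later improvement of the algorithms of~\cite{BCK} or of its hardness result for capacitated deletion.

\paragraph{Our results.}

Our main result is an almost-linear-time algorithm for preference modification in bipartite graphs with arbitrary capacities (Theorem~\ref{thm:bip}). For $\ell_1$-\textsc{min-pm} with $m$ edges and polynomially bounded integer values, it takes deterministic $m^{1+o(1)}$ time. Larger values cost a factor polynomial in their bit length. More generally, every entry of every list may have its own cost function, as long as the new values are integers and the function is monotone on both sides of the original value and piecewise polynomial of bounded degree.

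For general graphs, the same running time gives ratio $2-2/\chi$ when a proper coloring with $\chi$ colors is supplied. In randomized polynomial time we get ratio $2-\Omega(1/\sqrt{\log n})$ on $n$ vertices, provided that the numbers in the input have $n^{O(1)}$ bits (Theorem~\ref{thm:gen}). Up to the hidden constant, this is the best ratio we know of for the special case of vertex cover~\cite{Kar}. We then prove that the swap problem of~\cite{BBHN,Eiben} is equivalent to $\ell_1$-\textsc{min-pm} with list positions as values (Theorem~\ref{thm:swap}), so it inherits these bounds.

For vertex deletion, we show that the problem is NP-hard to approximate within $n^{1-\varepsilon}$ even when all capacities equal two (Theorem~\ref{thm:del}). Unless $\mathrm{P}=\mathrm{NP}$, neither the capacity nor the exponent can be improved.

The main algorithm lets each agent choose a threshold that separates its partners from the edges it rejects. Ordered choices of this kind can be encoded in a cut problem by the chains of Ishikawa~\cite{Ish} and of Schlesinger and Flach~\cite{SF}. For the $\ell_1$-norm and maximum degree $\Delta$, this encoding can have $\Theta(m\Delta)$ arcs, which is $\Theta(n^3)$ for complete lists. We avoid building it. We keep one dual number per edge, and show that the remaining duality gap is always described, within a factor of two, by logarithmically many arcs per edge.

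Several ingredients come from earlier work. Repeatedly approximating a residual function by a cut function is the strategy of Axiotis et al.~\cite{Axiotis}; their overhead is polynomial in the support sizes of the summands, which here are the degrees. Sparse approximate cut representations were used by Veldt et al.~\cite{VBK}, and compact summaries of flows in Ishikawa's network by Ajanthan et al.~\cite{AHS}. For general graphs we adapt three techniques for vertex cover: the double cover of Nemhauser and Trotter~\cite{NT}, Hochbaum's rounding by color classes~\cite{Hoch83}, and the reduction to clause deletion of Chleb\'ik and Chleb\'ikov\'a~\cite{CC}.
\medskip

Section~\ref{sec:prelim} fixes the notation and states the results that we use. Preference modifications are treated in Section~\ref{sec:opt}. Section~\ref{sec:del}, which can be read independently, deals with vertex deletion.

\section{Preliminaries}
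\label{sec:prelim}

\paragraph{Basic notation.}

We write $\mathbb{Z}_+$ for the nonnegative integers, $[k]=\{1,\dots,k\}$, and $(x)_+=\max\{x,0\}$. The input graph $G=(V,E)$ is simple, has $n$ vertices and $m$ edges, and has no isolated vertices. For $F\subseteq E$, the edges of $F$ at $v$ form the set $F(v)$. For a vector $y$ indexed by $F$ we put $y(F)=\sum_{e\in F}y_e$.

\paragraph{Flows and 2-CNF formulas.}

We use the following deterministic version~\cite{vdB} of the flow algorithm of Chen et al.~\cite{Chen}.

\begin{Th}[van den Brand et al.]\label{thm:flow}
In a network with $\mu$ arcs and integer capacities at most $C\ge2$, an integral maximum flow, and hence a minimum cut, can be computed deterministically in $\mu^{1+o(1)}\log C$ time.
\end{Th}

The next result is from~\cite{ACMM}.

\begin{Th}[Agarwal et al.]\label{thm:cnf}
Given a list of $\mu$ clauses with at most two literals each, one can find in randomized polynomial time an assignment whose number of violated clauses is $O(\sqrt{\log\mu})$ times the minimum.
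\end{Th}

Standard scaling extends this to clauses with weights in $\mathbb{Z}_+\cup\{\infty\}$ when the optimum $\OPT$ is finite. The case $\OPT=0$ is 2-SAT. Otherwise, let the integer $\rho_0$ bound the unweighted ratio, and guess the largest weight $\omega$ violated by an optimal assignment, so that $\omega\le\OPT\le\mu\omega$. Truncate the weights at $(2\rho_0\mu+1)\omega$, and replace a clause of weight $w$ by $\lceil w\mu/\omega\rceil$ copies. The new optimum is at most $2\mu\OPT/\omega$. Hence a $\rho_0$-approximate assignment violates no truncated clause, and it violates original weight at most $2\rho_0\OPT$.

\paragraph{Stable matchings.}

Every vertex $v$ has a positive integer capacity $q(v)$ and assigns a value $p_v(e)\ge0$ to each $e\in E(v)$, larger values being better. Preferences are \emph{strict} if the values at each vertex are distinct. A set $M\subseteq E$ is a \emph{$q$-matching} if $|M(v)|\le q(v)$ for all $v$, and $v$ is \emph{saturated} if equality holds. An edge $e\in E(v)\setminus M$ is \emph{dominated at $v$} if $v$ is saturated and $p_v(f)\ge p_v(e)$ for all $f\in M(v)$. An edge outside $M$ that is dominated at neither end \emph{blocks} $M$. If no edge blocks $M$, then $M$ is \emph{weakly stable}; for strict preferences we say \emph{stable}.

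For strict preferences, a set $S\subseteq V$ is \emph{removable} if $G-S$ has a stable $q$-matching. Our reduction starts from the following problem of~\cite{BCK}.

\prob{vertex-subset-del-sr}{A graph with strict preferences and unit capacities, and a vertex set $T$.}{Question}{Is some subset of $T$ removable?}

\begin{Th}[B\'erczi, Cs\'aji and Kir\'aly]\label{thm:subset}
The problem \textsc{vertex-subset-del-sr} is NP-complete.
\end{Th}

\section{Preference modifications}
\label{sec:opt}

In $\ell_1$-\textsc{min-pm}, we are given a $q$-matching $M$ and look for values $p'$ that make $M$ weakly stable and minimize $\sum_v\sum_{e\in E(v)}|p'_v(e)-p_v(e)|$. We work with more general separable costs.

Let $D=\{0,1,\dots,K\}$, where $K\ge1$, be the range of allowed values. A \emph{cost function} for a pair $(v,e)$ is a map $c_{v,e}\colon D\to\mathbb{Z}_+\cup\{\infty\}$ that vanishes at $p_v(e)$, is nonincreasing up to $p_v(e)$, and is nondecreasing from there on. It is given by a partition of $D$ into intervals, called \emph{pieces}, on each of which it is either $\infty$ or a polynomial with integer coefficients. The degrees of the polynomials are bounded by a fixed constant.

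\prob{sep-min-pm}{A graph $G$ with capacities $q$, a $q$-matching $M$, values $p_v(e)\in D$, and cost functions $c_{v,e}$.}{Goal}{Find values $p'_v(e)\in D$ that make $M$ weakly stable and minimize $\cost(p')=\sum_v\sum_{e\in E(v)}c_{v,e}(p'_v(e))$, or report that no solution has finite cost.}

Throughout, $N\ge 2m$ is the total number of pieces. The integer $U\ge2$ bounds $m$, $K$, all finite costs, and the absolute values of all coefficients.

\subsection{Thresholds and packings}

Let $F=E\setminus M$. A solution of finite cost has cost at most $2mU$. In the following definitions, read every infinite cost as $\Gamma=4mU+1$. For a saturated vertex $v$, an edge $e\in F(v)$ and $t\in D$, put
\[
r_v(t)=\sum_{f\in M(v)}c_{v,f}\bigl(\max\{t,p_v(f)\}\bigr),\qquad
d_{v,e}(t)=c_{v,e}\bigl(\min\{t,p_v(e)\}\bigr).
\]
These are the costs of raising the edges of $M(v)$ to at least $t$ and of decreasing $e$ to at most $t$. For an unsaturated vertex put $r_v\equiv0$ and $d_{v,e}\equiv\Gamma$. In both cases $r_v$ is nondecreasing with $r_v(0)=0$, and $d_{v,e}$ is nonnegative and nonincreasing. For a vector of \emph{thresholds} $t\in D^V$, define
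\[
\Phi(t)=\sum_{v\in V}r_v(t_v)+\sum_{e=uv\in F}\min\{d_{u,e}(t_u),d_{v,e}(t_v)\}.
\]

\begin{Lem}\label{lem:thr}
Every solution $p'$ of finite cost gives thresholds $t$ with $\Phi(t)\le\cost(p')$. Conversely, thresholds $t$ with $\Phi(t)<\Gamma$ give a solution of cost $\Phi(t)$.
\end{Lem}
\begin{proof}
Given $p'$, let $t_v=\min_{f\in M(v)}p'_v(f)$ if $v$ is saturated, and $t_v=0$ otherwise. By the monotonicity of the costs, $v$ pays at least $r_v(t_v)$ on $M(v)$. Each $e\in F$ is dominated at some saturated end $v$. There $p'_v(e)\le t_v$, which costs at least $d_{v,e}(t_v)$.

Given $t$, set $p'_v(f)=\max\{t_v,p_v(f)\}$ for saturated $v$ and $f\in M(v)$. For each $e\in F$, take an end $v$ attaining the minimum in $\Phi$ and set $p'_v(e)=\min\{t_v,p_v(e)\}$. Keep all other values. As $\Phi(t)<\Gamma$, the chosen ends are saturated and no infinite cost occurs. Thus every $e\in F$ is dominated, and the cost is $\Phi(t)$.
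\end{proof}

It therefore suffices to minimize or to approximate $\Phi$. Indeed, if $t$ is within a factor of two of the optimum, then $\Phi(t)<\Gamma$ holds exactly when a solution of finite cost exists. From now on we use only the stated monotonicity properties of $r_v$ and $d_{v,e}$, and the fact that these functions are piecewise polynomial, with $O(N)$ pieces in total and with integer values and coefficients of size $U^{O(1)}$.

For $y\in\mathbb{Z}_+^F$, $v\in V$, $e\in F(v)$ and $t\in D$, define
\begin{gather*}
\alpha^+_{v,e}(t)=(d_{v,e}(t)-y_e)_+,\qquad
\alpha^-_{v,e}(t)=(y_e-d_{v,e}(t))_+,\\
\sigma_v(t)=r_v(t)-\sum_{e\in F(v)}\alpha^-_{v,e}(t).
\end{gather*}
The function $\alpha^+_{v,e}$ is nonincreasing and $\alpha^-_{v,e}$ is nondecreasing. We call $y$ a \emph{packing} if $\sigma_v(t)\ge0$ for all $v$ and $t$. The zero vector is a packing. Since $r_v(0)=0$, every packing has $\sigma_v(0)=0$ and $\alpha^-_{v,e}(0)=0$.

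\begin{Lem}\label{lem:id}
For every packing $y$ and every $t\in D^V$ we have $\Phi(t)=y(F)+R_y(t)$, where
\[
R_y(t)=\sum_{v\in V}\sigma_v(t_v)+\sum_{e=uv\in F}\Bigl(\min\{\alpha^+_{u,e}(t_u),\alpha^+_{v,e}(t_v)\}+\min\{\alpha^-_{u,e}(t_u),\alpha^-_{v,e}(t_v)\}\Bigr).
\]
In particular, $y(F)\le\min\Phi\le U^{O(1)}$.
\end{Lem}
\begin{proof}
All real numbers $a,b$ satisfy
\[
\min\{a,b\}+(-a)_++(-b)_+=\min\{(a)_+,(b)_+\}+\min\{(-a)_+,(-b)_+\},
\]
since for $a\le b$ both sides equal $(a)_++(-b)_+$. Apply this to $a=d_{u,e}(t_u)-y_e$ and $b=d_{v,e}(t_v)-y_e$, sum over $F$, and add $\sum_v\sigma_v(t_v)$ to both sides. The left side becomes $\Phi(t)-y(F)$, and the right side becomes $R_y(t)\ge0$.
\end{proof}

All terms of $R_y$ are nonnegative, so rounding each within a factor of two changes the sum by at most that factor. For a positive integer $a$, let $\rd{a}$ be the largest power of two not exceeding $a$, and let $\rd{0}=0$. With $w_0=1$ and $w_j=2^{j-1}$ for $j\ge1$, we have
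\begin{equation}\label{eq:levels}
\rd{a}=\sum_{j\ge0\,:\,2^j\le a}w_j.
\end{equation}
Let $\widehat R_y$ arise from $R_y$ by applying $\rd{\cdot}$ to both minima of every edge. Then
\begin{equation}\label{eq:half}
R_y/2\le\widehat R_y\le R_y.
\end{equation}

We now express $\widehat R_y$ by a short weighted 2-CNF formula $\Psi_y$. For each vertex $v$, cut $D$ between $0$ and $1$, and also wherever one of the functions $\rd{\alpha^+_{v,e}}$ and $\rd{\alpha^-_{v,e}}$, $e\in F(v)$, changes its value. The resulting intervals are the \emph{cells} of $v$, numbered $1,\dots,k_v$ from left to right. These functions are monotone and take $O(\log U)$ values, so $k_v=O(1+|F(v)|\log U)$. Let $\bar\sigma_v(i)$ be the minimum of $\sigma_v$ on cell $i$. Note that $\bar\sigma_v(1)=0$.

The formula has a variable $x_{v,i}$ for each $v\in V$ and $i\in[k_v]$, meaning that $t_v$ lies in one of the first $i$ cells. Its clauses are as follows.
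\begin{itemize}\itemsep0em
\item \emph{Hard clauses} of infinite weight require $x_{v,k_v}=1$ and $x_{v,i-1}\le x_{v,i}$ for $2\le i\le k_v$.
\item For $2\le i\le k_v$, a \emph{vertex clause} of weight $\bar\sigma_v(i)$ forbids $(x_{v,i-1},x_{v,i})=(0,1)$.
\item Let $e=uv\in F$ and $j\ge0$ satisfy $\alpha^+_{u,e}(0),\alpha^+_{v,e}(0)\ge2^j$. Let $i$ and $i'$ be the last cells of $u$ and $v$ on which $\alpha^+_{u,e}\ge2^j$ and $\alpha^+_{v,e}\ge2^j$, respectively. A \emph{positive clause} of weight $w_j$ forbids $x_{u,i}=x_{v,i'}=1$.
\item Let $e=uv\in F$ and $j\ge0$ satisfy $\alpha^-_{u,e}(K),\alpha^-_{v,e}(K)\ge2^j$. Let $i$ and $i'$ be the last cells of $u$ and $v$ on which $\alpha^-_{u,e}<2^j$ and $\alpha^-_{v,e}<2^j$, respectively. These exist because both functions vanish at $0$. A \emph{negative clause} of weight $w_j$ forbids $x_{u,i}=x_{v,i'}=0$.
\end{itemize}
We call $j$ the \emph{level} of a positive or negative clause. An assignment satisfying the hard clauses amounts to choosing one cell for each $v$, namely the first $i$ with $x_{v,i}=1$.

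\begin{Lem}\label{lem:formula}
The weight violated by a choice of cells is the minimum of $\widehat R_y(t)$ over the vectors $t$ lying in the chosen cells. The formula $\Psi_y$ has $O(m\log U)$ clauses. It can be constructed, together with a minimizer of $\sigma_v$ in every cell, in $N\log^{O(1)}U$ time.
\end{Lem}
\begin{proof}
Let $t$ lie in the chosen cells. A positive clause of $e=uv$ at level $j$ exists and is violated exactly when $\min\{\alpha^+_{u,e}(t_u),\alpha^+_{v,e}(t_v)\}\ge2^j$. The same holds for negative clauses and $\alpha^-$. By~\eqref{eq:levels}, these clauses contribute the edge terms of $\widehat R_y(t)$, which depend only on the cells. The vertex clauses contribute the minimum of each $\sigma_v$ on its chosen cell. This proves the first statement. The second follows from the bounds on $k_v$ and on the number of levels.

The cell boundaries are found by binary search. Each $\alpha^-_{v,e}$ is zero up to some point and equals $y_e-d_{v,e}$ afterwards. So by sorting the ends of the pieces and sweeping through them, we can write the functions $\sigma_v$ explicitly with $O(N)$ polynomial pieces in total. Intersecting these pieces with the cells leaves $O(N+m\log U)$ intervals.

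A polynomial of bounded degree can be split into $O(1)$ monotone parts on an integer interval by $O(1)$ binary searches. To do so, recursively split its forward difference, which has smaller degree, and locate the sign change in each part. The minimum is attained at an end of one of the parts.
\end{proof}

\subsection{Bipartite graphs}

Suppose that $G$ has color classes $A$ and $B$. We turn $\Psi_y$ into a network $H_y$ with source $s$, sink $s'$, and a node $v_i$ for every variable $x_{v,i}$.
\begin{itemize}\itemsep0em
\item For $u\in A$, the arcs $s\to u_{k_u}$ and $u_{i-1}\to u_i$ have infinite capacity, and $u_i\to u_{i-1}$ has capacity $\bar\sigma_u(i)$, where $2\le i\le k_u$.
\item For $v\in B$, the arcs $v_{k_v}\to s'$ and $v_i\to v_{i-1}$ have infinite capacity, and $v_{i-1}\to v_i$ has capacity $\bar\sigma_v(i)$, where $2\le i\le k_v$.
\item A positive clause on $x_{u,i}$ and $x_{v,i'}$, with $u\in A$ and $v\in B$, gives a \emph{positive arc} $u_i\to v_{i'}$. A negative clause gives a \emph{negative arc} $v_{i'}\to u_i$. The capacity is the weight of the clause.
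\end{itemize}
Given an assignment, put on the source side the nodes $u_i$ with $u\in A$ and $x_{u,i}=1$, and the nodes $v_i$ with $v\in B$ and $x_{v,i}=0$. An arc leaves the source side exactly when its clause is violated. By Lemma~\ref{lem:formula}, the maximum flow value of $H_y$ is therefore $\min\widehat R_y$. For the computation, infinite capacities are replaced by an integer larger than the sum of the finite ones.

\begin{algorithm}[h]
\caption{Minimizing $\Phi$ in a bipartite graph.}\label{alg:main}
\begin{algorithmic}[1]
\State Set $y\leftarrow0$.
\Loop
\State Build $H_y$ and compute an integral maximum flow.
\If{the flow value is zero}
\State Let $t_v$ minimize $\sigma_v$ in the cell of $v$ chosen by a minimum cut, for all $v$.
\State \textbf{return} $t$ and $y$.
\EndIf
\State Let $P_e$ and $Q_e$ be the total flows on the positive and on the negative arcs of $e$.
\State Set $y_e\leftarrow y_e+P_e-Q_e$ for all $e\in F$.
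\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{Th}\label{thm:bip}
In bipartite graphs, \textsc{sep-min-pm} can be solved deterministically in time
\[
\bigl(N+m^{1+o(1)}\bigr)\log^{O(1)}U.
\]
More precisely, Algorithm~\ref{alg:main} computes $O(\log U)$ maximum flows in networks with $O(m\log U)$ arcs, and returns thresholds $t$ and a packing $y$ with $\Phi(t)=y(F)$.
\end{Th}
\begin{proof}
The algorithm forgets on which levels the flow was sent. We first show that this does no harm.

\begin{Claim}\label{cl:aug}
If $y$ is a packing, then so is the vector $y'$ given by $y'_e=y_e+P_e-Q_e$. Moreover, $y'(F)-y(F)$ equals the flow value.
\end{Claim}
\begin{proof}
Consider the set consisting of $s$ and all nodes $u_i$ with $u\in A$. The arcs leaving it are the positive arcs, and those entering it are the negative arcs. Hence the flow value is $\sum_e(P_e-Q_e)$. By~\eqref{eq:levels}, we have $Q_e\le\alpha^-_{v,e}(K)\le y_e$ for either end $v$ of $e$. So $y'$ is a nonnegative integer vector.

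Fix a vertex $v$ and a value $t\in D$, say in cell $i$ of $v$. Let $X=\{v_1,\dots,v_{i-1}\}$. For $e\in F(v)$, let $P'_e$ and $Q'_e$ be the total flows on those positive and negative arcs of $e$ that have an end in $X$. Then
\begin{equation}\label{eq:cons}
\sum_{e\in F(v)}(P'_e-Q'_e)\le\bar\sigma_v(i)\le\sigma_v(t).
\end{equation}
This is trivial for $i=1$. For $i>1$ it follows from flow conservation on $X$. Indeed, if $v\in A$, then the sum equals the flow on $v_i\to v_{i-1}$ minus the flow on $v_{i-1}\to v_i$, and the former arc has capacity $\bar\sigma_v(i)$. If $v\in B$, then the two arcs exchange roles.

Consider a positive arc of $e$ with no end in $X$. It is attached to $v$ at a cell of index at least $i$, so its level $j$ satisfies $2^j\le\alpha^+_{v,e}(t)$. A negative arc of $e$ with an end in $X$ is attached at a cell of index less than $i$, so its level satisfies $2^j\le\alpha^-_{v,e}(t)$. By~\eqref{eq:levels},
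\begin{equation}\label{eq:caps}
P_e-P'_e\le\alpha^+_{v,e}(t)\qquad\text{and}\qquad Q'_e\le\alpha^-_{v,e}(t).
\end{equation}
The first inequality, together with $Q_e\ge Q'_e$, gives
\[
y'_e-d_{v,e}(t)=\alpha^-_{v,e}(t)-\alpha^+_{v,e}(t)+P_e-Q_e\le\alpha^-_{v,e}(t)+P'_e-Q'_e.
\]
The right side is nonnegative by the second inequality in~\eqref{eq:caps}, so it also bounds $(y'_e-d_{v,e}(t))_+$. Summing over $F(v)$ and using~\eqref{eq:cons}, we obtain
\[
\sum_{e\in F(v)}(y'_e-d_{v,e}(t))_+\le\sum_{e\in F(v)}\alpha^-_{v,e}(t)+\sigma_v(t)=r_v(t).
\]
Thus $y'$ is a packing.
\end{proof}

Consider the gap $\gamma=\min\Phi-y(F)=\min R_y$. It is a nonnegative integer, and initially it is at most $U^{O(1)}$. By~\eqref{eq:half}, the maximum flow value lies between $\gamma/2$ and $\gamma$. By Claim~\ref{cl:aug}, each update at least halves $\gamma$, so the algorithm stops after $O(\log U)$ rounds.

The returned vector has $\widehat R_y(t)=0$ by Lemma~\ref{lem:formula}, and hence $R_y(t)=0$. Lemma~\ref{lem:id} now shows that $\Phi(t)=y(F)$ and that $t$ is optimal. The running time follows from Lemma~\ref{lem:formula} and Theorem~\ref{thm:flow}. Finally, Lemma~\ref{lem:thr} turns $t$ into an optimal solution, or shows that no solution has finite cost.
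\end{proof}

\begin{Rem}
For the $\ell_1$-norm, the equality $\min\Phi=\max y(F)$ can also be derived from the submodularity proved in~\cite{BCK} and the polymatroid intersection theorem of Edmonds~\cite{Edm}. The proof above uses neither.
\end{Rem}

\subsection{General graphs}

\begin{Th}\label{thm:gen}
In general graphs, \textsc{sep-min-pm} admits
\begin{enumerate}\itemsep0em
\item[(a)] a deterministic $(2-2/\chi)$-approximation within the time bound of Theorem~\ref{thm:bip}, if a proper coloring with $\chi\ge2$ colors is given;
\item[(b)] a randomized polynomial-time approximation with ratio $2-\Omega\bigl(1/\sqrt{\log(m\log U)}\bigr)$.
\end{enumerate}
\end{Th}
\begin{proof}
Let $\OPT=\min\Phi$. Form a bipartite threshold problem with two copies $v',v''$ of each vertex $v$, and with two edges $u'v''$ and $u''v'$ for each $uv\in F$. The copies inherit the functions $r$ and $d$. Algorithm~\ref{alg:main} gives optimal thresholds $t'_v,t''_v$ for the copies, and a packing $z$ of the same value $\lambda$. Giving both copies of every vertex its threshold from a minimizer of $\Phi$ shows that $\lambda\le2\OPT$.

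\smallskip
(a) Put $t^-_v=\min\{t'_v,t''_v\}$ and $t^+_v=\max\{t'_v,t''_v\}$. For $e=uv\in F$, write
\[
g_e(a,b)=\min\{d_{u,e}(a),d_{v,e}(b)\},\qquad h_e=g_e(t^-_u,t^+_v)+g_e(t^+_u,t^-_v).
\]
The two copies of $e$ contribute either $h_e$ or $g_e(t^-_u,t^-_v)+g_e(t^+_u,t^+_v)$ to $\lambda$. The latter is at least $h_e$. To see this, assume by symmetry that $d_{u,e}(t^+_u)\le d_{v,e}(t^+_v)$. Then $g_e(t^+_u,t^-_v)=g_e(t^+_u,t^+_v)$, while $g_e(t^-_u,t^+_v)\le g_e(t^-_u,t^-_v)$. Hence
\[
\sum_{v\in V}\bigl(r_v(t^-_v)+r_v(t^+_v)\bigr)+\sum_{e\in F}h_e\le\lambda.
\]

For each color, consider the vector that equals $t^-$ on that color class and $t^+$ elsewhere. We average $\Phi$ over these $\chi$ vectors. A vertex $v$ contributes at most $(1-1/\chi)(r_v(t^-_v)+r_v(t^+_v))$. By monotonicity $g_e(t^+_u,t^+_v)\le h_e/2$, so an edge $e$ contributes
\[
\frac{h_e+(\chi-2)\,g_e(t^+_u,t^+_v)}{\chi}\le\frac{h_e}{2}\le\Bigl(1-\frac1\chi\Bigr)h_e.
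\]
The best of the vectors thus has value at most $(1-1/\chi)\lambda\le(2-2/\chi)\OPT$. It is found with $O(m)$ function evaluations, since each term of $\Phi(t^+)$ changes for at most two colors.

\smallskip
(b) Part (a), with any proper coloring, gives a vector of value at most $\lambda$. We construct a second candidate. For $e=uv\in F$, let $y_e=z_{u'v''}+z_{u''v'}$. Adding the packing inequalities at $v'$ and $v''$ and using $(a+b)_+\le(a)_++(b)_+$, we get
\[
\sum_{e\in F(v)}(y_e-2d_{v,e}(t))_+\le2r_v(t)\qquad\text{for all }t\in D.
\]
So $y$ is a packing in the original graph for the doubled functions $2r$ and $2d$, and $y(F)=\lambda$. Lemmas~\ref{lem:id} and~\ref{lem:formula} do not require bipartiteness. For the doubled functions they give $2\Phi=\lambda+R_y$ and a formula $\Psi_y$ with $O(m\log U)$ clauses. Let $\gamma=\min R_y=2\OPT-\lambda$.

Apply the weighted form of Theorem~\ref{thm:cnf} to $\Psi_y$. By Lemma~\ref{lem:formula} and~\eqref{eq:half}, we obtain thresholds $t$ with $R_y(t)\le\rho\gamma$, where $1\le\rho=O(\sqrt{\log(m\log U)})$. The better of the two candidates has value at most
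\[
\min\Bigl\{\lambda,\frac{\lambda+\rho\gamma}{2}\Bigr\}
\le\frac{\rho-1}{\rho+1}\,\lambda+\frac{2}{\rho+1}\cdot\frac{\lambda+\rho\gamma}{2}
=\frac{\rho(\lambda+\gamma)}{\rho+1}
=\Bigl(2-\frac{2}{\rho+1}\Bigr)\OPT.\qedhere
\]
\end{proof}

We return to the problem of~\cite{BCK}, where the new values may be arbitrary nonnegative reals.

\begin{Cor}\label{cor:l1}
Consider $\ell_1$-\textsc{min-pm} with integer input values at most $K$. In deterministic $m^{1+o(1)}\log^{O(1)}(2K)$ time, it can be solved exactly in bipartite graphs, and approximated within $2-2/(\Delta+1)$ in graphs of maximum degree $\Delta$. If $\log K\le n^{O(1)}$, then it has a randomized polynomial-time $(2-\Omega(1/\sqrt{\log n}))$-approximation.
\end{Cor}
\begin{proof}
Fix the set $S\subseteq F(v)$ to be dominated at a saturated vertex $v$. As in Lemma~\ref{lem:thr}, the cost of doing so is the minimum over real $t$ of
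\[
\sum_{f\in M(v)}(t-p_v(f))_++\sum_{e\in S}(p_v(e)-t)_+.
\]
This function is nonnegative and piecewise linear, and it attains its minimum at one of the input values. So we lose nothing by restricting $p'$ to $D$. Now apply Theorems~\ref{thm:bip} and~\ref{thm:gen} with $N\le4m$, $U=\max\{2,m,K\}$, and a greedy coloring with $\Delta+1$ colors.
\end{proof}

\begin{Rem}
For integer data, \textsc{sep-min-pm} also covers the variants of~\cite{BCK} with agent-dependent prices and with bounds on the new values. For the latter, first move each value to the nearest allowed one, and then give infinite cost to the forbidden values. Prices may also depend on the entry and on the direction of the change, and may include fixed charges. Taking $c_{v,e}(x)=|x-p_v(e)|^k$ for a fixed positive integer $k$, we minimize the $\ell_k$-norm of an integer-valued modification exactly in bipartite graphs, and within a factor of $2^{1/k}$ in general graphs.
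\end{Rem}

\begin{Rem}
The reduction of~\cite{BCK} from vertex cover works with positive integer vertex weights. Attach a pendant matching edge of value $0$ to every vertex $v$, use unit capacities, and let $v$ value each original edge at the weight of $v$. Dominating any nonempty set of edges at $v$ then has $\ell_1$-cost exactly that weight. So every approximation ratio for $\ell_1$-\textsc{min-pm} transfers to weighted vertex cover. With unit weights, the same construction shows that the constant $2^{1/k}$ above is optimal under the Unique Games Conjecture~\cite{KR}. A recent preprint~\cite{OAI} obtains the required hardness of vertex cover assuming only $\mathrm{P}\ne\mathrm{NP}$.
\end{Rem}

\subsection{Swap distance}

A \emph{swap} exchanges two consecutive entries of one strict preference list. The number of swaps needed to turn one list into another is the number of pairs that they order differently.

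\prob{swap-min-pm}{A graph with capacities $q$ and strict preference lists, and a maximal $q$-matching $M$.}{Goal}{Find strict lists for which $M$ is stable and which can be reached by the fewest swaps.}

A swap changes two positions and never creates a tie, whereas an $\ell_1$-modification may create many ties. The two optima agree nevertheless.

\begin{Th}\label{thm:swap}
Let $p_v(e)$ be the position of $e$ in the list of $v$, counted from the bottom. Then \textsc{swap-min-pm} and $\ell_1$-\textsc{min-pm} have the same optimum, and a solution of the latter can be turned in linear time into a solution of the former of no larger cost. Consequently, \textsc{swap-min-pm} is solvable in deterministic $m^{1+o(1)}$ time in bipartite graphs, and has a randomized polynomial-time $(2-\Omega(1/\sqrt{\log n}))$-approximation in general graphs.
\end{Th}
\begin{proof}
In both problems, we assign each edge of $F$ to a saturated end at which it will be dominated, and then each vertex solves its own problem. So fix a saturated vertex $v$ and a set $S\subseteq F(v)$. It suffices to show that dominating $S$ at $v$ has the same minimum cost in the two models, and to construct an optimal list in linear time. We write $p$ for $p_v$.

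List $S$ as $e_1,e_2,\dots$ from the best down, and $M(v)$ as $f_1,f_2,\dots$ from the worst up. Let $k$ be the largest index for which $e_k$ and $f_k$ exist and $p(e_k)>p(f_k)$. If there is no such index, then both costs are zero. Otherwise put
\[
C=\sum_{l=1}^k\bigl(p(e_l)-p(f_l)\bigr),\qquad t=\max\{p(f_k),p(e_{k+1})\},
\]
where $p(e_{k+1})$ is omitted if $|S|=k$. By the choice of $k$, the members of $S$ above position $t$ are exactly $e_1,\dots,e_k$. The members of $M(v)$ at positions at most $t$ are exactly $f_1,\dots,f_k$. Setting these $2k$ values to $t$ dominates $S$ at $\ell_1$-cost $C$. This is optimal, because every solution must close the gap in each of the $k$ disjoint pairs $e_l,f_l$.

For any entry $x$ other than these $2k$, let $i(x)$ be the number of $e_1,\dots,e_k$ above $x$, and let $j(x)$ be the number of $f_1,\dots,f_k$ below $x$. The $k$ open intervals $(p(f_l),p(e_l))$ are nested. The position of $x$ lies in $\min\{i(x),j(x)\}$ of them, while those of $e_l$ and $f_l$ lie in $l-1$ each. The length of an interval is one more than the number of positions inside it, so
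\begin{equation}\label{eq:swap}
C=k^2+\sum_x\min\{i(x),j(x)\}.
\end{equation}

A list in which $S$ is dominated reverses all $k^2$ pairs $e_l,f_{l'}$ with $l,l'\in[k]$. Any other entry $x$ ends up below all of $f_1,\dots,f_k$ or above all of $e_1,\dots,e_k$. It is therefore reversed with at least $\min\{i(x),j(x)\}$ of these $2k$ entries. By~\eqref{eq:swap}, at least $C$ swaps are needed.

To attain this bound, arrange the following four blocks from the bottom to the top, each in its original order:
\begin{enumerate}\itemsep0em
\item the entries at positions at most $t$, other than $f_1,\dots,f_k$;
\item the entries $e_1,\dots,e_k$;
\item the entries $f_1,\dots,f_k$;
\item the entries above position $t$, other than $e_1,\dots,e_k$.
\end{enumerate}
The set $S$ lies in the first two blocks and $M(v)$ in the last two. There are $k^2$ reversed pairs between the middle blocks. An entry $x$ of the first block is in $j(x)$ reversed pairs and has $i(x)=k$. An entry $x$ of the last block is in $i(x)$ reversed pairs and has $j(x)=k$. The total is $C$ by~\eqref{eq:swap}.

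The algorithmic statements now follow from Corollary~\ref{cor:l1} with $K\le n$.
\end{proof}

\section{Vertex deletion}
\label{sec:del}

We turn to the optimization version of the capacitated deletion problem of~\cite{BCK}.

\prob{vertex-del-sqm}{A graph with strict preferences and capacities $q$.}{Goal}{Find a removable set of minimum size.}

The problem has a trivial $n$-approximation: test whether a stable $q$-matching exists, which takes polynomial time~\cite{IS}, and delete all vertices if it does not. To show that little more is possible, we build a gadget that makes a chosen vertex expensive to delete.

A \emph{lock of length $h$} is a complete graph on $5h+1$ vertices, each of capacity two. Its vertices are divided into \emph{layers} $L_i=\{a_i,b_i,x_i,y_i,z_i\}$ for $i\in[h]$, and $L_{h+1}=\{a_{h+1}\}$. The \emph{standard order} of the vertices is
\[
a_1,b_1,x_1,y_1,z_1,\ a_2,b_2,\dots,z_h,\ a_{h+1}.
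\]
The lock is joined to the rest of the instance by a single \emph{entry edge} $wa_1$, and $a_1$ ranks $w$ first. The list of every vertex outside $L_1$ starts with all vertices of earlier layers, in reverse standard order. In particular, $a_{i+1}$ ranks $z_i$ first. For $i\in[h]$, the lists continue as follows:
\begin{align*}
a_i&\colon\ x_i>b_i>y_i>z_i, & x_i&\colon\ a_i>b_i>y_i>z_i,\\
b_i&\colon\ y_i>a_i>x_i>z_i, & y_i&\colon\ b_i>z_i>x_i>a_i,\\
&& z_i&\colon\ a_{i+1}>x_i>y_i>a_i>b_i.
\end{align*}
Each list ends with the remaining vertices of later layers, in standard order. Thus every vertex, including $z_i$, ranks the vertices of later layers among themselves in standard order.

\begin{Lem}\label{lem:lock}
Let an instance on a graph $G$ contain a lock of length $h$.
\begin{enumerate}\itemsep0em
\item[(a)] If a $q$-matching contains the entry edge and the edges $a_ix_i$, $b_ix_i$, $b_iy_i$, $y_iz_i$, $z_ia_{i+1}$ for all $i\in[h]$, then no edge of the lock blocks it.
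\item[(b)] If $G-S$ has a stable $q$-matching that does not contain the entry edge, then $|S|\ge h/12$.
\end{enumerate}
\end{Lem}
\begin{proof}
(a) The listed edges saturate $L_1,\dots,L_h$. Inside $L_i$, the edges $a_ib_i$, $a_iy_i$ and $a_iz_i$ are dominated at $a_i$, the edge $b_iz_i$ at $b_i$, and the edges $x_iy_i$ and $x_iz_i$ at $x_i$. An unused edge between two layers is dominated at its earlier end.

\smallskip
(b) Let $M$ be such a stable $q$-matching. For $0\le i\le h$, let $W_i=(L_1\cup\dots\cup L_i)\setminus S$. Let $\kappa_i$ be the number of units of capacity in $W_i$ that are unused, or used on edges to layers after $L_i$. As the entry edge is not in $M$, the number $\kappa_i$ equals $2|W_i|$ minus twice the number of edges of $M$ inside $W_i$. So $\kappa_i$ is even and nonnegative, $\kappa_0=0$, and $\kappa_i\le\kappa_{i-1}+10$.

Call $i\in[h]$ \emph{intact} if $S$ is disjoint from $L_i\cup\{a_{i+1}\}$.

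\begin{Claim}\label{cl:drop}
If $i$ is intact, then $\kappa_i\le\kappa_{i-1}-2$.
\end{Claim}
\begin{proof}
We omit the index $i$ from the vertices of $L_i$. A partner in $W_{i-1}$ of a vertex of $L_i$ is called an \emph{earlier partner}. Let $I$ be the number of edges of $M$ between $W_{i-1}$ and $L_i$. Let $J$ be the number of units of capacity in $L_i$ that are unused, or used on edges to later layers. Then $\kappa_i=\kappa_{i-1}-I+J$.

Call a unit counted by $J$ \emph{loose}, unless it is used on $za_{i+1}$. No edge inside $L_i$ is dominated at a vertex with a loose unit. So any two vertices with loose units are matched to each other. Each of them has at most one partner in $L_i$, so there are at most two such vertices, and if there are two, then each has just one loose unit. Hence $J\le3$. If $I\ge4$, then $\kappa_i<\kappa_{i-1}$, and the claim follows by parity.

Assume that $I\le3$; we derive a contradiction. Stability gives the following rule.
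\begin{itemize}
\item[$(*)$] Let $u\in W_{i-1}$ and $v\in L_i$ with $uv\notin M$. If $u$ is unsaturated, or has a partner after $v$ in the standard order, then $v$ has two earlier partners.
\end{itemize}
Indeed, such an edge is not dominated at $u$, so it must be dominated at $v$.

If $I<\kappa_{i-1}$, then some $u\in W_{i-1}$ is unsaturated or has a partner beyond $L_i$. This vertex has at most one partner in $L_i$. Applying $(*)$ to four other vertices of $L_i$ gives $I\ge8$, which is false. Thus $I=\kappa_{i-1}$, and by parity $I\in\{0,2\}$.

Suppose that $I=2$ and that $a$ does not have two earlier partners. Then $uv\in M$ for some $u\in W_{i-1}$ and $v\in L_i\setminus\{a\}$. By $(*)$, the second edge counted by $I$ is $ua$. If $v\ne b$, then $(*)$ fails for $u$ and $b$; so $v=b$. Consequently $x$, $y$ and $z$ never have earlier partners, and the numbers of earlier partners of $a$ and $b$ are $(0,0)$, $(1,1)$ or $(2,0)$.

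In all three cases, the edges $by$ and $za_{i+1}$ cannot be dominated at either end, so they belong to $M$. For the same reason, $M$ contains
\begin{itemize}\itemsep0em
\item the edges $ax$ and $ab$ in case $(0,0)$;
\item the edge $ax$ in case $(1,1)$;
\item the edge $bx$ in case $(2,0)$, where $a$ has no partner in $L_i$.
\end{itemize}
In each case, the edges found so far saturate $a$ and $b$ and use exactly one unit of each of $x,y,z$. The other unit of each of these three vertices is loose or is used inside the triangle $xyz$. At most one edge of the triangle is in $M$, so one of its vertices, say $v$, has a loose unit.

The preferences in the triangle are cyclic: $x$ prefers $y$ to $z$, $y$ prefers $z$ to $x$, and $z$ prefers $x$ to $y$. Let $u$ be the vertex of the triangle that prefers $v$ to the third vertex. The other unit of $u$ is loose or is used on that third vertex. Hence $uv$ blocks $M$, a contradiction.
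\end{proof}

Let $\beta$ be the number of indices that are not intact. By Claim~\ref{cl:drop},
\[
0\le\kappa_h\le10\beta-2(h-\beta),
\]
so $\beta\ge h/6$. A deleted vertex spoils at most two indices, and therefore $|S|\ge h/12$.
\end{proof}

\begin{Th}\label{thm:del}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate \textsc{vertex-del-sqm} within a factor of $n^{1-\varepsilon}$, even if every capacity equals two.
\end{Th}
\begin{proof}
Take an instance of \textsc{vertex-subset-del-sr} with graph $G_0=(V_0,E_0)$ and set $T\subseteq V_0$. We may assume that $n_0=|V_0|>96$. Let $k=\lceil3/\varepsilon\rceil$ and $h=n_0^k$.

We extend $G_0$ to a graph $G$. For $v\in T$, add a new vertex $w_v$ adjacent to $v$, and put it first in the list of $v$. For $v\in V_0\setminus T$, let $w_v=v$. Attach a separate lock of length $h$ to each $w_v$, with the entry edge first in the list of $w_v$. Set every capacity to two. Each $v\in V_0$ has exactly one new edge, denoted by $e_v$, and this edge is its first choice. The number $n$ of vertices satisfies $n_0h\le n\le n_0(5h+3)\le8n_0h$.

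Suppose that $S\subseteq T$ is removable in $G_0$, and let $M_0$ be a stable matching of $G_0-S$. Add to $M_0$ the edges $e_v$ for $v\in V_0\setminus S$, and the edges of Lemma~\ref{lem:lock}(a) in every lock. The result is a $q$-matching of $G-S$ that no edge of a lock blocks. An edge of $G_0-S$ that was dominated at $v$ remains so, because $v$ gained one unit of capacity and its first choice. Hence $G$ has a removable set of size at most $n_0$.

Conversely, suppose that $|S|<h/12$ and that $G-S$ has a stable $q$-matching $M$. By Lemma~\ref{lem:lock}(b), $M$ contains every entry edge. So no $w_v$ is deleted, and $S_0=S\cap V_0$ is a subset of $T$. For $v\in T\setminus S$, the edge $e_v=vw_v$ cannot be dominated at $v$, where it is first. Nor can it be dominated at $w_v$, which has only one other edge. Thus $e_v\in M$ for every $v\in V_0\setminus S$, and $M\cap E_0$ is a matching of $G_0-S_0$. Every other edge of $G_0-S_0$ is dominated at some end by two better edges of $M$, one of which lies in $E_0$. So $M\cap E_0$ is stable, and $S_0$ is removable in $G_0$.

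The optimum in $G$ is therefore at most $n_0$ for a yes-instance, and at least $h/12$ for a no-instance. Since $n^\varepsilon\ge h^\varepsilon\ge n_0^3$, we have
\[
n^{1-\varepsilon}\,n_0\le\frac{8n_0^2h}{n_0^3}<\frac{h}{12}.
\]
An $n^{1-\varepsilon}$-approximation would distinguish the two cases, and Theorem~\ref{thm:subset} completes the proof.
\end{proof}

\begin{Rem}
The lock also separates deletion from capacity reduction without any complexity assumption. Taken alone, without an entry edge, it has $n=5h+1$ vertices, and the proof of Lemma~\ref{lem:lock}(b) shows that every removable set has at least $(n-1)/60$ vertices. On the other hand, if the capacity of $a_1$ is lowered to one, then the other edges listed in Lemma~\ref{lem:lock}(a) form a stable $q$-matching.
\end{Rem}

\end{document}
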